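\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Uniqueness and branching of minimum time extremals:\\ the limit case beyond transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum time control-affine problems in any dimension, with an even number of controls in the Euclidean ball. We study the extremals at points of the singular locus where the Goh matrix is invertible and the singular control has norm one. Orieux and Roussarie proved uniqueness there in dimension four with two controls, when the singular flow is transverse to the set of such points. We give a necessary and sufficient condition for uniqueness. It applies to every contact of order at most five, and to every finite contact if a second invariant vanishes at most to first order. In dimension four with two controls, for generic systems, this covers all such points with a normal covector. Uniqueness fails for an open set of systems: a continuum of extremals then leaves a single covector. An example shows that the criterion does not extend to all contacts of order six.
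\end{abstract}

\section*{Introduction}
The minimum time extremals of a system
\[
\dot x=F_0(x)+u_1F_1(x)+\dots+u_kF_k(x),\qquad |u|\le1,
\]
solve a Hamiltonian system which is discontinuous along a submanifold $\Sigma$ of codimension $k$, the singular locus. This paper is about two local questions.

\smallskip
-- Does a covector in $\Sigma$ determine its extremal?

-- Can switchings accumulate at this covector?
\smallskip

Agrachev and Biolo \cite{AB3,AB} answered them on two open subsets $\Sigma_-$ and $\Sigma_+$ of $\Sigma$. Caillau, F\'ejoz, Orieux and Roussarie \cite{CFOR} described the regularity of the flow near $\Sigma_-$ in dimension four. Between these sets lies the limit case $\Sigma_0$, where the singular control saturates the constraint. The closest work to ours is that of Orieux and Roussarie \cite{OR}, in dimension four with $k=2$. At a point where the singular flow is transverse to $\Sigma_0$, they show by a quasi-homogeneous blow-up that exactly one bang arc arrives or leaves. A related nilpotent singularity was studied in \cite{BCJPS} for abnormal sub-Riemannian extremals. For generic systems with $k$ even, Boarotto, Chitour and Sigalotti \cite{BCS} proved that switchings accumulate at most to a finite order.

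Transversality holds at a generic point, but tangencies cannot be removed by perturbing the system. We treat them, together with the transverse points, in any dimension and for any even $k$, assuming that the Goh matrix is invertible and that the finite type condition (B) below holds. Theorem~\ref{main} decides uniqueness from two explicit functions of the brackets, evaluated along the singular flow. It also excludes accumulations of switchings. The theorem of \cite{OR} is the case of contact of order one. From order two on, a new behavior appears: extremals can branch, and this is stable under perturbation, already in the setting of \cite{OR}. Non-uniqueness of extremals was known in other situations, notably near singular extremals of second order \cite{ZLH,RML}.

All our statements concern extremals. We do not discuss their optimality, nor the smooth stratification given in \cite{OR} at transverse points.

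\section{Setting}
Let $F_0,\dots,F_k$ be smooth vector fields on a manifold $M$ of dimension $d$, with $k<d$ even and $F_1,\dots,F_k$ linearly independent. For $z=(x,p)\in T^*M$, always with $p\ne0$, set $H_i(z)=\la p,F_i(x)\ra$ and $H_{ij}=\{H_i,H_j\}=\la p,[F_i,F_j]\ra$. Hamiltonian fields act by $\vec H\varphi=\{H,\varphi\}$. Write
\[
h=(H_1,\dots,H_k),\qquad \rho=|h|,\qquad a=(H_{01},\dots,H_{0k}),\qquad A=(H_{ij})_{1\le i,j\le k}.
\]
The skew-symmetric matrix $A$ is the Goh matrix, and $\Sigma=\{h=0\}$.

\begin{definition}
An \emph{extremal} is a locally Lipschitz curve $z(t)$ such that, almost everywhere,
\begin{equation}\label{ext}
\dot z=\vec H_0+\sum u_i\vec H_i,\qquad |u|\le1,\qquad h=\rho u .
\end{equation}
It is \emph{bang} on an interval where $\rho>0$, and \emph{singular} on an interval where $\rho=0$. A covector is \emph{normal} if the first integral $H_0+\rho$ does not vanish at it.
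\end{definition}

By the maximum principle, time-optimal trajectories lift to extremals. System \eqref{ext} is an upper semicontinuous differential inclusion with compact convex values. We use three classical properties of such inclusions \cite[Chapter 2]{AC}. An extremal starts from every point. Uniform limits of extremals are extremals. For small $\eps$, the points reached at time $\eps$ from a given point form a connected set (Kneser's theorem).

Along an extremal $\dot h=a-Au$. Where $A$ is invertible we set
\[
w=A^{-1}a,\qquad B=-A^{-1},\qquad Z=\vec H_0+\sum w_i\vec H_i,
\]
so that
\begin{equation}\label{hdot}
B\dot h=u-w .
\end{equation}
The field $Z$ is tangent to $\Sigma$, where it generates the \emph{singular flow}. An arc of this flow is an extremal if and only if $|w|\le1$ on it. We distinguish
\begin{align*}
\Sigma_-&=\{z\in\Sigma:\ a\ne Au\text{ for all }|u|\le1\},\\
\Sigma_+&=\{z\in\Sigma:\ \det A\neq0,\ |w|<1\},\\
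\Sigma_0&=\{z\in\Sigma:\ \det A\neq0,\ |w|=1\}.
\end{align*}

\begin{remark}
The setting of \cite{OR} is $d=4$, $k=2$, with
\begin{equation}\label{A}
\det(F_1,F_2,[F_0,F_1],[F_0,F_2])\neq0.\tag{A}
\end{equation}
Then $a\ne0$ on $\Sigma$, so the three sets partition $\Sigma$. They are the sets with the same names in \cite{OR}. We do not assume \eqref{A}.
\end{remark}

\section{Formulation with two invariants}
Near a point of $\Sigma_0$, put $\hat w=w/|w|$ and $f=B\hat w$. Define two functions on $\Sigma$:
\begin{equation}\label{gc}
g=|w|-1,\qquad c=\sum_{i=1}^k f_i\,\{H_i,|w|\}-\la f,Z\hat w\ra .
\end{equation}
They involve brackets of length at most two and three respectively. The sign of $g$ separates the three cases. The function $c$ matters only where the singular flow is tangent to $\Sigma_0$.

\subsection{The case $\Sigma_-$}
We use the following part of \cite[Theorem 3.4]{AB}.

\begin{theorem}[Agrachev--Biolo]\label{minus}
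Every point of $\Sigma_-$ has a neighborhood in which exactly one extremal passes through each point.
\end{theorem}

The crossings of $\Sigma$ at points of $\Sigma_-$ are isolated. Indeed, some linear form is positive on $\{a-Au:|u|\le1\}$, and its value on $h$ increases along nearby extremals.

\subsection{The case $\Sigma_+$}
The next statement is also due to Agrachev and Biolo \cite[Lemma 4.4]{AB}. We include a short proof.

\begin{proposition}\label{plus}
An extremal through a point of $\Sigma_+$ coincides locally with the orbit of $Z$.
\end{proposition}
\begin{proof}
Near the point, $\rho-\la w,h\ra$ is comparable to $\rho$. Its derivative is $\la u-w,\dot h\ra-\la\dot w,h\ra$, and the first term vanishes by \eqref{hdot}. Gronwall's lemma gives $\rho\equiv0$, hence $u=w$.
\end{proof}

\subsection{The limit case $\Sigma_0$}
Let $\bar z\in\Sigma_0$, and let $\bar y(t)$ be the orbit of $Z$ with $\bar y(0)=\bar z$. Put $g_0(t)=g(\bar y(t))$ and $c_0(t)=c(\bar y(t))$. Let $n\ge1$ and $l\ge0$ be their orders of vanishing at $t=0$, possibly infinite. We assume
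\begin{equation}\label{B}
n\le5,\qquad\text{or}\qquad n<\infty\ \text{ and }\ l\le1 .\tag{B}
\end{equation}
Write $g_0(t)\sim bt^n$ with $b\neq0$, and set
\[
\Lambda=\lim_{t\to0^+}\frac{t\,c_0(t)}{|f(\bar z)|\sqrt{|g_0(t)|}}\in[-\infty,+\infty],
\qquad
\Lambda_n=\sqrt{\frac{(n+2)(3n+2)}2}.
\]

\begin{theorem}\label{main}
Let $\bar z\in\Sigma_0$ satisfy \eqref{B}. Every extremal with $z(0)=\bar z$ is either bang or singular on some interval $(0,\tau)$. Moreover, the following holds for all small $\eps>0$.
\begin{itemize}
\item[(i)] If $b>0$, exactly one extremal on $[0,\eps]$ starts from $\bar z$. It is bang on $(0,\eps]$.
\item[(ii)] If $b<0$ and $\Lambda<\Lambda_n$, exactly one extremal on $[0,\eps]$ starts from $\bar z$. It is the singular arc $\bar y$.
\item[(iii)] If $b<0$ and $\Lambda\ge\Lambda_n$, a continuum of extremals on $[0,\eps]$ start from $\bar z$. They include $\bar y$ and an extremal which is bang on $(0,\eps]$.
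\end{itemize}
The bang extremal in (i) satisfies $u(t)\to w(\bar z)$ and $\rho(t)\sim\lambda t^m$ as $t\to0^+$, with $\lambda>0$, and the one in (iii) can be chosen so. Here $m=n/2+1$ if $\Lambda$ is finite, $m=l+2$ if $\Lambda=+\infty$, and $m=n-l$ if $\Lambda=-\infty$.
\end{theorem}

The substitution $(F_i,p,t)\mapsto(-F_i,-p,-t)$ maps extremals to extremals, preserves $w,g,c$ and reverses $Z$. So the theorem also describes the extremals arriving at $\bar z$, with $g_0(-t)$ and $c_0(-t)$ in place of $g_0(t)$ and $c_0(t)$. We call $\bar z$ a \emph{branching point} if (iii) occurs in at least one direction of time.

\begin{remark}
The genericity condition (7) of \cite{OR} means $n=1$. Then $\Lambda=0$, and the unique extremal through $\bar z$ is bang on one side and singular on the other. For $n=2$, the point $\bar z$ is a branching point if and only if
\[
Z^2g<0\qquad\text{and}\qquad c\ge|f|\sqrt{-8\,Z^2g}\qquad\text{at }\bar z.
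\]
Hence there is no branching point near $\bar z$ if $n=1$, or if $n=2$ and $\bar z$ is not a branching point. The same is true if $n<\infty$ and $c(\bar z)<0$.
\end{remark}

Let $\Omega$ be the union of $\{h\ne0\}$, $\Sigma_-$, $\Sigma_+$ and the points of $\Sigma_0$ satisfying \eqref{B}. It is open, because $n$ and $l$ are upper semicontinuous.

\begin{theorem}\label{flow}
An extremal contained in $\Omega$ and defined on a compact interval is a finite concatenation of bang and singular arcs. On an open subset of $\Omega$ without branching points, the extremals form a continuous local flow, and their controls are continuous except on $\Sigma_-$. At a branching point, no choice of one extremal through each nearby point is continuous.
\end{theorem}

\begin{remark}
In particular the control is continuous at a transverse point of $\Sigma_0$. The jump stated in \cite[Proposition 4]{OR} for $H_{12}<0$ therefore does not occur. Note that replacing $F_2$ by $-F_2$ changes the sign of $H_{12}$ but not the trajectories.
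\end{remark}

\begin{proposition}\label{generic}
Let $2d\le k+8$; for two controls this means $d\le5$. For $(F_0,\dots,F_k)$ in a residual set for the Whitney topology, \eqref{B} holds at every $(x,p)\in\Sigma_0$ such that $F_0(x),\dots,F_k(x)$ are linearly independent. This includes every normal covector of $\Sigma_0$.
\end{proposition}

Thus, for a generic system in the setting of \cite{OR}, all normal extremals lie in $\Omega$ and have finitely many arcs on compact intervals. Their uniqueness, however, is not generic.

\begin{proposition}\label{stable}
There is a nonempty $C^3$-open set of systems on a ball of $\R^4$, with two controls and satisfying \eqref{A}, for which a hypersurface of $\Sigma_0$ consists of normal branching points.
\end{proposition}

\subsubsection{Proof of Theorem \ref{main}}
Multiplying $p$ by a positive constant preserves $g$ and divides $f$ and $c$ by that constant. So we may assume $|f(\bar z)|=1$. The proof is guided by the model equation
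\[
\rho\ddot\rho+\tfrac12\dot\rho^2=g_0(t)+c_0(t)\rho ,
\]
but all estimates are made on the full system. We first find the possible growth rates of $\rho$, and then compare extremals having the same rate. Three classical tools are adapted for this: the Lyapunov function in logarithmic time used for Emden--Fowler equations, the test function method \cite{MP}, and relative energy \cite{Da}.

\paragraph{A normal form.}
Let $e=(1,0,\dots,0)\in\R^k$. The subscript $\perp$ denotes the component orthogonal to $e$.

\begin{lemma}\label{normal}
Near $\bar z$ there are a smooth orthogonal matrix $O(z)$ and a smooth retraction $z\mapsto y$ onto $\Sigma$ with the following properties. After replacing $(h,u)$ by $(Oh,Ou)$, the pair $(y,h)$ is a chart in which the differential equation in \eqref{ext} reads
\begin{align}
B(z)\dot h&=u-\big(1+g(y)+c(y)h_1\big)e-r(z),\label{N1}\\
\dot y&=Z(y)+\sum h_iW_i(z,u).\label{N2}
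\end{align}
All coefficients are smooth, $B$ is skew-symmetric and invertible, and $|B(\bar z)e|=1$. The components of $r$ lie in the ideal generated by $h_1^2,h_2,\dots,h_k$. For arbitrary $h(t)$ and $u(t)$, equation \eqref{N2} implies
\begin{equation}\label{N3}
\tfrac{d}{dt}g(y)=Zg(y)+\big\la u-(1+g(y))e,\,r'(z)\big\ra+r''(z),
\end{equation}
with smooth $r'=O(|h|)$ and $r''=O(|h|^2)$.
\end{lemma}

\begin{proof}
Since $A$ is invertible, the $\vec H_i$, $i\ge1$, span a complement of $T\Sigma$. Choose the retraction so that its differential annihilates them along $\Sigma$. Put
\[
w^\circ=w+\la\hat w,h\ra\,B\,Z\hat w,\qquad e^\circ=w^\circ/|w^\circ|,
\]
and choose $O$ with $Oe^\circ=e$. Let $\tilde h=Oh$, with components $\tilde H_i$. If $u$ and $h$ are collinear at a point, then $\sum(Ou)_i\,d\tilde H_i=\sum u_i\,dH_i$ there, because $O^TdO$ is skew-symmetric. So \eqref{ext} keeps its form. Hence \eqref{hdot} holds with $\tilde B$ and $\tilde w$ computed from the Poisson brackets of $H_0$ and the $\tilde H_i$. On $\Sigma$ we have $\tilde B=OBO^T$, and neither $Z$ nor the span of the $\vec H_i$ changes. This gives \eqref{N2}.

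We compute $\tilde w$ on $\{\tilde h_\perp=0\}$, where $h=\tilde h_1e^\circ$. There the field $Z^\circ=\vec H_0+\sum w_i^\circ\vec H_i$ corresponds to the new control $|w^\circ|e$. Since $Z^\circ h=A(w-w^\circ)$ and $(Z^\circ O)e^\circ=-O\,Z^\circ e^\circ$,
\[
O^T Z^\circ\tilde h=\la\hat w,h\ra Z\hat w-\tilde h_1Z^\circ e^\circ .
\]
This is of order $\tilde h_1^2$, because $e^\circ=\hat w$ and $Z^\circ=Z$ on $\Sigma$, and $Z$ is tangent to $\Sigma$. So $\tilde w=|w^\circ|e$ up to order $\tilde h_1^2$. Along $\Sigma$ we have $\p/\p\tilde h_1=\sum f_i\vec H_i$, since this vector lies in the chosen complement and maps $h$ to $-Af=\hat w$. The derivative of $|w^\circ|$ in this direction is $c$. This proves \eqref{N1}.

Now drop the tildes, extend $g$ as a function of $y$, and put $K=H_0+(1+g)H_1$. Then
\[
\dot g=\{K,g\}+\sum\big(u-(1+g)e\big)_i\{H_i,g\}.
\]
On $\Sigma$ we have $\{H_i,g\}=0$, $\vec K=Z$ and $\{H_i,K\}=0$. So $\vec g$ and $\vec K$ are tangent to $\Sigma$, and
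\[
\{H_i,\{K,g\}\}=\{\{H_i,K\},g\}+\{K,\{H_i,g\}\}=0\quad\text{on }\Sigma .
\]
Therefore $\{K,g\}=Zg(y)+O(|h|^2)$, which is \eqref{N3}.
\end{proof}

In the rest of the proof $f$ denotes $B(z)e$, which is orthogonal to $e$, and $\bar f=f(\bar z)$. Times are small and positive, and $\lesssim$ denotes an inequality up to a constant.

\paragraph{The exponents.}
Put $j=\min(l,n/2-1)$. By \eqref{B}, $j\in\{-\frac12,0,\frac12,1,\frac32\}$. If $b>0$ and $\Lambda=-\infty$, set $m=n-l$ and $\iota=0$. In all other cases set $m=j+2$ and $\iota=1$. Let
\[
q=\frac{m+j}2,\qquad\mu=\frac{m-j}2,\qquad\nu=2m+j,\qquad D=\frac32m^2-m .
\]
Then $\mu=1$ if $\iota=1$, and $\mu\ge\frac32$ if $\iota=0$. In both cases $m-1\ge q\ge j+1\ge\frac12$ and $n\ge2q$. Define $\beta$ and $\kappa$ by
\[
g_0=\beta t^{2q}+O(t^{2q+1/2}),\qquad c_0=\kappa t^j+O(t^{j+1/2}).
\]
These expansions can be differentiated once. Finally put
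\[
\Phi(\xi)=\beta+\kappa\xi-\iota D\xi^2 .
\]
If $\Lambda$ is finite, then $\beta=b$, $\kappa=\Lambda\sqrt{|b|}$ and $4D=\Lambda_n^2$. If $\Lambda$ is infinite, then $j=l\le1$ and $\kappa$ is nonzero, of the sign of $\Lambda$. In that case $\beta=0$ when $\iota=1$, and $\beta=b$ when $\iota=0$. So $\Phi$ has exactly one positive root in case (i), none in case (ii), and at least one in case (iii). In cases (i) and (iii) let $\lambda$ be the largest root. It satisfies $\Phi'(\lambda)\le0$.

\paragraph{A priori bounds.}
Fix an extremal with $z(0)=\bar z$, and write $g$ for $g(y(t))$. Set
\[
v=u-e,\qquad\theta=1-u_1,\qquad E=\rho-h_1=\rho\theta=\tfrac12\rho|v|^2,\qquad J(t)=\int_0^t\rho .
\]
We have $|v|^2\le2\theta$, also where $\rho=0$. Let $R(t)$ and $E^\sharp(t)$ be the maxima of $\rho$ and $E$ on $[0,t]$. Clearly $R\lesssim t$. From \eqref{N2}, Gronwall's lemma and \eqref{N3},
\begin{equation}\label{slow}
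|y-\bar y|\lesssim J,\qquad|\dot g-\dot g_0|\lesssim J+t\rho+\rho|v|,\qquad|g-g_0|\lesssim tJ+\int_0^t\rho|v| .
\end{equation}
With $G=g+c_0h_1$, equation \eqref{N1} gives
\begin{equation}\label{fast}
B\dot h=v-Ge+O(\rho|v|+\rho R),\qquad|\dot h|\lesssim|v|+t^n+R .
\end{equation}
We follow three scalar quantities:
\[
\cH=E-gh_1-\tfrac12c_0h_1^2,\qquad P=\la f,h\ra=\rho\la f,v\ra,\qquad X=\la f,Bh\ra=\rho\,\big(1+O(t+|v|)\big).
\]
Take the scalar product of \eqref{fast} with $\dot h$, $e$ and $f$. Use $\dot E=\la v,\dot h\ra$, which holds almost everywhere, together with \eqref{slow} and $\rho R|v|\lesssim E+R^3$. This gives
\begin{align}
\dot\cH&=-\dot g_0h_1-\tfrac12\dot c_0h_1^2+O(E+tR^2+t^{2n}R),\label{dH}\\
\dot P&=\theta+G+O(\rho|v|+\rho R),\label{dP}\\
\dot X&=\la f,v\ra+O(\rho).\label{dX}
\end{align}

\begin{lemma}\label{bounds}
We have $\rho=O(t^m)$, $E=O(t^\nu)$ and $\int_0^t\theta=O(t^{2q+1})$. The extremal is singular for small $t$ in each of the following cases: $b<0$ and $\Lambda=-\infty$; or $b<0$, $\Lambda$ is finite and $\rho=o(t^m)$.
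\end{lemma}

\begin{proof}
Integrate \eqref{dH}. By \eqref{slow}, $|g-g_0|\rho\lesssim tE^\sharp+t^2R^2$. Replacing $h_1$ by $\rho$ costs $O(tE^\sharp)$. Hence
\begin{equation}\label{energy}
\begin{split}
E(t)={}&\int_0^t\dot g_0(s)\big(\rho(t)-\rho(s)\big)ds\\
&+\frac12\Big[c_0(0)\rho(t)^2+\int_0^t\dot c_0(s)\big(\rho(t)^2-\rho(s)^2\big)ds\Big]
+O(tE^\sharp+t^2R^2+t^{n+1}R).
\end{split}
\end{equation}
Let $\Gamma=t^n+t^{\max(j,0)}R$, a nondecreasing function. Then \eqref{energy} gives $E^\sharp\lesssim R\Gamma$. Since $j<2$, the remainder in \eqref{energy} is $o(R\Gamma)$. It also follows that $\rho|v|\lesssim R\sqrt\Gamma$ and $|G|\lesssim\Gamma$. By \eqref{dP},
\begin{equation}\label{theta}
\int_0^t\theta\lesssim R\sqrt\Gamma+t\Gamma+tR^2 .
\end{equation}
By \eqref{fast} and the Cauchy--Schwarz inequality, $R^2\lesssim t\int_0^t\theta+t^{2n+2}$. Together with \eqref{theta} this yields
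\[
R^2\lesssim t^2\Gamma\lesssim t^{2j+4}+t^{j+2}R,
\]
so $R\lesssim t^{j+2}$.

Call $t$ a \emph{record time} if $\rho(t)>0$ and $\rho(s)/s\le\rho(t)/t$ for $0<s\le t$. Since $\rho=o(t)$, the supremum of $\rho(s)/s$ on $(0,t]$ is either zero or attained at a record time. At a record time $R=\rho$, and
\[
(1-s/t)\rho(t)\le\rho(t)-\rho(s)\le\rho(t).
\]
So the first term of \eqref{energy} has the sign of $b$ and is comparable to $t^n\rho$. The bracket is $O(t^j\rho^2)$. If $\Lambda=-\infty$, it is negative and comparable to $t^l\rho^2$.

Now use $E\ge0$. If $\Lambda=-\infty$ and $b>0$, we get $\rho\lesssim t^{n-l}$ at small record times, hence at all small times. In the two cases listed in the lemma, the right-hand side of \eqref{energy} would be negative at small record times. So there are none, and $\rho$ vanishes near $0$.

Thus $\rho=O(t^m)$ in all cases, and $\Gamma=O(t^{2q})$. The other two bounds follow from $E^\sharp\lesssim R\Gamma$ and \eqref{theta}.
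\end{proof}

\paragraph{Dynamics in logarithmic time.}
Rescale by
\[
\xi=t^{-m}\rho,\qquad V=t^{-q}v,\qquad S=\la\bar f,V\ra,\qquad T=\tfrac12\,\xi\,|V-\iota m\xi\bar f|^2 .
\]
For $n=1$ these are the weights of the blow-up in \cite{OR}. By Lemma~\ref{bounds}, $\xi$ and $\xi|V|^2$ are bounded.

\begin{lemma}\label{limit}
As $t\to0$, $T$ tends to $0$ and $\xi$ has a limit $\xi_0$. Either $\xi_0$ is a positive root of $\Phi$, or $\xi_0=0$, $\iota=1$ and $\beta\le0$.
\end{lemma}

\begin{proof}
Let $\omega=\sqrt t+|v|$. By Lemma~\ref{bounds}, $\int_0^t|v|\lesssim t^{3/2}$, so $\omega$ is integrable at $0$ for the measure $dt/t$. By \eqref{slow} and $j\le\frac32$, we have $G=t^{2q}(\beta+\kappa\xi+O(\sqrt t))$. Also $X=\rho+O(t^{m+1/2})$ and $t^{\mu-1}=\iota+O(\sqrt t)$. Hence, up to errors $O(\sqrt t)$,
\[
t^{-\nu}\cH=\xi\big(\tfrac12|V|^2-\beta-\tfrac12\kappa\xi\big),\qquad
t^{-\nu-1}XP=\iota\xi^2S,\qquad t^{-\nu-2}X^3=\iota\xi^3 .
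\]
From \eqref{dH}--\eqref{dX} we get
\begin{align}
t^{1-\nu}\dot\cH&=-(m+j)\beta\xi-\tfrac j2\kappa\xi^2+O(\omega),\notag\\
t^{-\nu}\tfrac d{dt}(XP)&=\xi\big(S^2+\tfrac12|V|^2+\beta+\kappa\xi\big)+O(\omega),\label{virial}\\
t^{-\nu-1}\tfrac d{dt}(X^3)&=3\iota\xi^2S+O(\omega).\notag
\end{align}
Put $\Psi(\xi)=-\int_0^\xi\Phi$ and
\[
L=t^{-\nu}\Big(\cH-\frac mtXP+\Big(m^2-\frac m3\Big)\frac{X^3}{t^2}\Big).
\]
Substitute the six relations above, using $j=m-2$ when $\iota=1$. The terms in $\beta$ and $\kappa$ cancel in $\dot L$, and
\[
L=T+\Psi(\xi)+O(\sqrt t),\qquad
t\dot L=-(3m+j)T-m\xi(S-\iota m\xi)^2+O(\omega).
\]
Since $L$ is bounded, it has a limit $L_0$ at $0$, and $T$ is integrable for $dt/t$.

Suppose $\iota=1$. By \eqref{fast} and Lemma~\ref{bounds}, $\int_t^{2t}\dot\rho^2\lesssim t^{2m-1}$. So $\xi$ is uniformly continuous as a function of $\log t$. The function $T=L_0-\Psi(\xi)+o(1)$ is nonnegative and integrable in $\log t$, hence it tends to $0$. The limit set of $\xi$ is connected and lies in the finite set $\Psi^{-1}(L_0)$. So $\xi$ has a limit $\xi_0$.

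If $\xi_0>0$, then $V\to m\xi_0\bar f$. Integrating \eqref{virial} gives
\[
m(3m-1)\xi_0^3=\tfrac32m^2\xi_0^3+\beta\xi_0+\kappa\xi_0^2,
\]
that is, $\Phi(\xi_0)=0$. If $\xi_0=0$, then $P=o(t^{2q+1})$, while \eqref{dP} gives $\dot P\ge(\beta+o(1))t^{2q}$. So $\beta\le0$.

Suppose now $\iota=0$, so that $\Phi(\xi)=|\kappa|(\lambda-\xi)$. Then $XP=o(t^{\nu+1})$ and $P=o(t^{2q+1})$. Integrate \eqref{virial}, and \eqref{dP} divided by $t^{2q}$, over $[t,2t]$ against $ds/s$. This gives
\[
\int_t^{2t}\xi\,\Phi(\xi)\frac{ds}s=o(1),\qquad\int_t^{2t}\Phi(\xi)\frac{ds}s\le o(1).
\]
Hence $\int_t^{2t}(\xi-\lambda)^2ds/s\to0$. Averaging $L$ over $[t,2t]$ shows that $L_0=\Psi(\lambda)$. Therefore $T+\frac12|\kappa|(\xi-\lambda)^2\to0$.
\end{proof}

\begin{lemma}\label{small}
If $\Lambda=+\infty$ and $\xi_0=0$, then $b<0$, and the extremal is either bang or singular on some interval $(0,\tau)$.
\end{lemma}

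\begin{proof}
Here $l\le1$, $\kappa>0$ and $\rho=o(t^{l+2})$. By \eqref{dP}, \eqref{slow} and Young's inequality,
\[
\dot P\ge\tfrac12\theta+\tfrac\kappa2t^l\rho+g_0-C\Big(tJ+\int_0^t\rho|v|\Big).
\]
Multiply by $\chi(s)=s^{-l}\big(1-\frac s{2t}\big)^2$ and integrate by parts over $(0,2t)$. There is no boundary term. Since $\chi$ decreases and $|\dot\chi|+t\chi\lesssim s^{-1-l/2}\sqrt\chi$,
\[
\int_0^{2t}\Big(|\dot\chi P|+C\chi\int_0^s\rho|v|\Big)ds
\le C'\int_0^{2t}s^{-1-l/2}\sqrt\chi\,\rho|v|
\le\frac14\int_0^{2t}\chi\theta+C''\int_0^{2t}\frac{\rho^2}{s^{l+2}} .
\]
The last integral is $o(1)J(2t)$, and so is $\int_0^{2t}\chi sJ$. Therefore
\begin{equation}\label{test}
\frac14\int_0^{2t}\chi\theta+\frac\kappa8J(t)+\int_0^{2t}\chi g_0\le o(1)J(2t).
\end{equation}
The third term is asymptotic to a positive multiple of $bt^{n-l+1}$. So $I(t)=J(t)/t^{n-l+1}$ satisfies $I(t)\le\frac12I(2t)+C$ for small $t$, and it is bounded. The right-hand side of \eqref{test} is then $o(t^{n-l+1})$. This forces $b<0$, and gives $\int_0^t\theta=O(t^{n+1})$.

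Since $\rho|v|\le\theta+\rho^2$, estimate \eqref{slow} now gives $g-g_0=O(t^{n+1})$. So $g<0$ on some interval $(0,\tau)$, where the extremal can meet $\Sigma$ only in $\Sigma_+$. By Proposition~\ref{plus}, the zero set of $\rho$ is open and closed in $(0,\tau)$.
\end{proof}

\paragraph{Approximate extremals.}
In this paragraph and the next we are in case (i) or (iii). A \emph{profile} is a solution $(z_*,u_*)$ of \eqref{N2}, continuous for $t\ge0$ and $C^1$ for $t>0$, such that $z_*(0)=\bar z$, $u_*(0)=e$, $|u_*|=1$, $h_*=\rho_*u_*$, and
\[
\dot\rho_*=\lambda mt^{m-1}(1+o(1)),\qquad\dot u_*=\lambda m(m-1)t^{m-2}(\bar f+o(1)).
\]
Its \emph{residual} $\cR$ is the left-hand side of \eqref{N1} minus the right-hand side.

\begin{lemma}\label{profile}
For every $K$ there is a profile with $\cR=O(t^K)$.
\end{lemma}

\begin{proof}
We omit the stars. We take $\rho$ and $u_\perp$ polynomial in $\sqrt t$, put $u_1=\sqrt{1-|u_\perp|^2}$, and define $y$ by \eqref{N2}. Then $y$ and $\cR$ are smooth functions of $\sqrt t$, and
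\[
\cR_\perp=\dot h_1f+(B\dot h_\perp)_\perp-u_\perp+r_\perp,\qquad
\cR_1=-\la f,\dot h_\perp\ra+1-u_1+g(y)+c(y)h_1+r_1 .
\]
We obtain, by induction on $\sigma=\frac12,1,\frac32,\dots$,
\begin{equation}\label{order}
\cR_\perp=O(t^{m-1+\sigma}),\qquad\cR_1=O(t^{2q+\sigma}).
\end{equation}
Start with $\rho=\lambda t^m$ and $u_\perp=\lambda mt^{m-1}\bar f$. The estimates \eqref{slow} use only \eqref{N2}, so they apply. We find $\cR_\perp=O(t^{m-1/2})$ and $\cR_1=t^{2q}(\Phi(\lambda)+O(\sqrt t))$. This is \eqref{order} for $\sigma=\frac12$.

Assume \eqref{order}. Add $\alpha t^{m+\sigma}$ to $\rho$ and $\zeta t^{m-1+\sigma}$ to $u_\perp$, where $\alpha\in\R$ and $\zeta\perp e$. To leading order, $h_1$ changes by $\alpha t^{m+\sigma}$ and $h_\perp$ by $\lambda(\zeta+m\alpha\bar f)t^{2m-1+\sigma}$. The change of $y$ is $O(t^{m+1+\sigma})$, and that of $r$ is $O(t^{2m-1+\sigma})$. By \eqref{N3}, the change of $g(y)$ is
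\[
O(t^{m+2+\sigma}+t^{2m+\sigma})=O(t^{2q+\sigma+1/2}).
\]
So the coefficients of $t^{m-1+\sigma}$ in $\cR_\perp$ and of $t^{2q+\sigma}$ in $\cR_1$ change by
\[
(m+\sigma)\alpha\bar f-\zeta
\qquad\text{and}\qquad
\kappa\alpha-\iota\lambda\big[(m-1+\sigma)\la\bar f,\zeta\ra+m(2m-1+\sigma)\alpha\big].
\]
When the first expression vanishes, the second equals
\[
\big[\Phi'(\lambda)-\iota\lambda\sigma(3m-1+\sigma)\big]\alpha,
\]
and this bracket is negative. The linear map of $(\alpha,\zeta)$ is thus invertible. We can cancel both coefficients, which gives \eqref{order} for $\sigma+\frac12$.
\end{proof}

\paragraph{Comparison with a profile.}
Put $\kappa_\pm=\max(\pm\kappa,0)$ and $\gamma=1+\kappa_+/(\lambda m)$. We write $\delta$ for the difference between a quantity along an extremal and the same quantity along a profile.

\begin{lemma}\label{compare}
Fix a profile, and $N\ge m$ with $2N>\gamma$. There are $\eta,\eps>0$ with the following property. Let $z$ be an extremal on $[t_1,t_2]\subset[0,\eps]$ with $z(t_1)=z_*(t_1)$, and let
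\[
\Delta(t)=t^N\sup_{t_1<s\le t}s^{-N}\big(|\delta h(s)|+s^\mu|\delta u(s)|+s^{-q}|\cR(s)|\big).
\]
If $\Delta(t)\le\eta t^m$ on $(t_1,t_2]$, then on this interval
\[
\Delta(t)\le2t^N\sup_{t_1<s\le t}s^{-N-q}|\cR(s)|.
\]
\end{lemma}

\begin{proof}
In this proof, $o(1)$ denotes quantities that tend to $0$ with $(\eta,\eps)$. All estimates are uniform in $z$, $t_1$ and $t_2$. We have $\rho=\lambda t^m(1+o(1))$, so the extremal is bang. Also $|u-e|+|u_*-e|\lesssim t^q$. From $\delta h=\delta\rho\,u_*+\rho\,\delta u$ we get
\begin{equation}\label{radial}
\delta h=\delta\rho\,e+O(t^q\Delta).
\end{equation}
The function $\Delta$ is nondecreasing. So \eqref{N2} and \eqref{N3} give
\[
|\delta y|\lesssim t\Delta,\qquad|\delta\dot g|\lesssim(t+t^q)\Delta\lesssim t^{j-1/2}\Delta,\qquad
|\delta g|\lesssim t(t+t^q)\Delta\lesssim t^{j+1/2}\Delta .
\]
The terms $\delta r$, $(\delta B)\dot h_*$, $\delta(ch_1)-c_0\,\delta h_1$ and $\cR$ are all $O(t^q\Delta)$. Therefore
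\begin{equation}\label{diff}
B(z)\,\delta\dot h=\delta u-(\delta g+c_0\,\delta h_1)e+O(t^q\Delta),\qquad|\delta\dot h|\lesssim t^{-\mu}\Delta .
\end{equation}
Let $Y=\la f(z),B(z)\delta h\ra$. By \eqref{radial}, $Y$ and $\delta h_1$ both equal $\delta\rho+o(1)\Delta$. Taking the scalar product of \eqref{diff} with $\delta\dot h$ and with $f$ gives
\begin{equation}\label{products}
\la\delta u,\delta\dot h\ra=(\delta g+c_0\,\delta h_1)\,\delta\dot h_1+O(t^j\Delta^2),\qquad
\dot Y=\la\bar f,\delta u\ra+O(t^{1-\mu}\Delta).
\end{equation}
Since $u$ and $u_*$ are unit vectors, $\frac12\rho|\delta u|^2=\rho-\la u_*,h\ra$. Differentiating gives the exact identity
\begin{equation}\label{relative}
\tfrac d{dt}\big(\tfrac12\rho|\delta u|^2\big)=\la\delta u,\delta\dot h\ra-\tfrac12\dot\rho_*|\delta u|^2-\delta\rho\,\la\dot u_*,\delta u\ra .
\end{equation}
Set $Q_\pm=\kappa_\pm t^j+\lambda m^2t^{m-2}$ and
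\[
\cE=\tfrac12\rho|\delta u|^2-\delta g\,\delta h_1-\tfrac12c_0(\delta h_1)^2+\tfrac12Q_+Y^2,\qquad
\cE_0=\tfrac12\lambda t^m|\delta u|^2+\tfrac12Q_-(\delta\rho)^2 .
\]
Then $\cE=\cE_0+o(1)t^j\Delta^2$. Recall that $m-2=j$ if $\iota=1$, and $\kappa<0$ if $\iota=0$. So in both cases $Q_+\lesssim t^{m-2}$, $Q_-$ is comparable to $t^j$, and $t\dot Q_-=jQ_-+o(1)t^j$. In particular $t^{-j}\cE_0$ is comparable to $(|\delta h|+t^\mu|\delta u|)^2$.

Differentiate $\cE$, using \eqref{products}, \eqref{relative} and $m-2-\mu\ge j-1$:
\[
\dot\cE=-\tfrac12\dot\rho_*|\delta u|^2+\frac j{2t}Q_-(\delta\rho)^2
+\gamma\lambda mt^{m-2}\,\delta\rho\,\la\bar f,\delta u\ra+o(1)t^{j-1}\Delta^2 .
\]
Here we used $Q_+-\lambda m(m-1)t^{m-2}=\gamma\lambda mt^{m-2}$. Since $-m<j$, the first two terms add up to at most $j\cE_0/t$. Since $Q_-\ge\lambda m^2t^{m-2}$, the third is at most $\gamma\cE_0/t$. Thus
\[
\tfrac d{dt}\big(t^{-j-\gamma}\cE\big)\le o(1)\,t^{-1-\gamma}\Delta^2 .
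\]
We have $\Delta(s)\le(s/t)^N\Delta(t)$ for $s\le t$. The function $t^{-j-\gamma}\cE$ tends to $0$ at $t_1$; when $t_1=0$ this follows from $2N>\gamma$. Integrating, again with $2N>\gamma$, gives $t^{-j}\cE_0\le o(1)\Delta^2$. For $\eta$ and $\eps$ small we obtain $|\delta h|+t^\mu|\delta u|\le\frac12\Delta$, and the lemma follows.
\end{proof}

\paragraph{Back to the theorem.}
Consider any extremal from $\bar z$. If $\xi_0>0$, it is bang for small $t>0$. If $\xi_0=0$ and $\Lambda=+\infty$, Lemma~\ref{small} applies. If $\xi_0=0$ and $\Lambda<+\infty$, then $b<0$ by Lemma~\ref{limit}, and the extremal is singular for small $t$ by Lemma~\ref{bounds}. This proves the first assertion. It also shows that $\xi_0=0$ implies $b<0$.

In (i) and (ii) it suffices to prove that the germ at $t=0$ is unique. Indeed, for small $t>0$ this germ lies in $\{h\ne0\}$ or in $\Sigma_+$, where local uniqueness is known.

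\emph{Case (i).} Here $\xi_0=\lambda$ and $T\to0$. So $|\delta h|+t^\mu|\delta u|=o(t^m)$ with respect to any profile. Since $\beta\ge0$ and $\Phi(\lambda)=0$, we have $\kappa_+\le\lambda D$. Hence $\gamma\le\frac32m$, and Lemma~\ref{compare} can be used with $N=m$ and $t_1=0$.

Take a profile with $\cR=O(t^K)$, $K$ large. The lemma gives $\Delta=O(t^{K-q})$, and then $\delta\dot h=O(t^{K-m})$ by \eqref{diff}. Both curves satisfy $\dot\rho=\la u,\dot h\ra$ and $\dot u=(\dot h-\dot\rho u)/\rho$. It follows that the extremal is itself a profile, with residual zero. Apply Lemma~\ref{compare} to this profile and to any second extremal from $\bar z$. It gives $\Delta=0$ near $0$.

\emph{Case (ii).} The polynomial $\Phi$ has no positive root. So $\xi_0=0$, and every extremal from $\bar z$ is singular for small $t$.

\emph{Case (iii).} The arc $\bar y$ is an extremal, because $g_0\le0$. Take $N$ as in Lemma~\ref{compare} and a profile with $\cR=O(t^{N+q+1})$. For $t_1>0$, consider the bang extremal with $z(t_1)=z_*(t_1)$. Initially, and as long as $\Delta\le\eta t^m$, we have $\Delta\le Ct^{N+1}$ with $C$ independent of $t_1$. Reduce $\eps$ so that $Ct^{N+1}<\eta t^m$ on $(0,\eps]$. By continuity, the extremal and the estimate extend to $[t_1,\eps]$.

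Let $t_1\to0$. By Ascoli's theorem we get an extremal from $\bar z$ with $|h-h_*|\le Ct^{N+1}$. It is bang on $(0,\eps]$, with $\rho\sim\lambda t^m$ and $u\to e$. By Kneser's theorem, $\rho(\eps)$ takes every value in a nontrivial interval as the extremal from $\bar z$ varies.

In the original frame $e$ corresponds to $w(\bar z)$. The theorem is proved. \qed

\subsubsection{Proof of Theorem \ref{flow}}
Along an extremal in $\Omega$, each time has a punctured left neighborhood and a punctured right neighborhood on each of which the extremal is bang or singular. This follows from the three cases above. Compactness gives the first statement.

On an open set without branching points, the Cauchy problem has a unique solution in both directions of time, by Theorems~\ref{minus} and~\ref{main} and Proposition~\ref{plus}. Extremals are locally uniformly Lipschitz, and their uniform limits are extremals. So uniqueness implies continuous dependence. At a point $\bar z\in\Sigma_0$ of this open set, both one-sided limits of the control equal $w(\bar z)$.

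Finally, suppose that (iii) holds at $\bar z$, say forward in time. For $0<t\le\eps$, the singular arc and the bang arc run through points of local uniqueness. Any choice of extremals must therefore follow them when started on them. Let the starting points tend to $\bar z$ along each of the two arcs. The two limits are different. \qed

\subsubsection{Proof of Proposition \ref{generic}}
We use transversality in jet spaces, as is done in \cite{BCS} for functions closely related to the $Z^ig$. If \eqref{B} fails at a point of $\Sigma_0$, then one of the following systems of $k+8$ equations holds there:
\[
h=0,\ \ g=Zg=\dots=Z^7g=0;\qquad\quad h=0,\ \ g=Zg=\dots=Z^5g=0,\ \ c=Zc=0 .
\]
In a chart, these are semialgebraic conditions on a unit covector $p$ and on the $8$-jet of $(F_0,\dots,F_k)$. We show that the equations of each system are independent, on the open set where $\det A\ne0$, $w\neq0$ and $F_0,\dots,F_k$ are independent.

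The map $h$ depends only on the $0$-jet and is a submersion. The functions $Z^ig$ and, for $i\ge1$, $Z^{i-1}c$ depend only on the $(i+1)$-jet. Center the chart at the base point. Vary $F_0$ by a homogeneous polynomial field of degree $i+1$, and let $\varphi$ be its pairing with $p$. Put $F_f=\sum f_rF_r$ and $F_w=F_0+\sum w_rF_r$, with $f$ as in \eqref{gc}. To leading order $a_r$ varies by $-F_r\varphi$, and $|w|$ by $-F_f\varphi$. So the first variations of $Z^ig$ and $Z^{i-1}c$ are
\[
-d^{i+1}\varphi(F_f,F_w,\dots,F_w)
\]
and
\[
-d^{i+1}\varphi(F_f,F_f,F_w,\dots,F_w)+d^{i+1}\varphi(F',F_w,\dots,F_w),
\]
where $F'$ is some vector in the span of $F_1,\dots,F_k$.

Choose linear forms $\ell_0,\ell_1$ with $\ell_0(F_w)=\ell_1(F_f)=1$ and $\ell_0(F_f)=\ell_1(F_w)=0$. For $\varphi=\ell_1\ell_0^i$ the first variation is nonzero. For $\varphi=\ell_1^2\ell_0^{i-1}$ the first is zero and the second is not. The Jacobian of each system is thus block triangular, of full rank.

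Forgetting $p$, we obtain a semialgebraic set of jets of codimension at least $k+8-(d-1)>d$. By Thom's transversality theorem, applied in countably many charts, the jets of a residual set of systems avoid it. Finally, a normal covector of $\Sigma$ annihilates $F_1,\dots,F_k$ but not $F_0$. So these $k+1$ vectors are independent at its base point. \qed

\subsubsection{Proof of Proposition \ref{stable}}
On $\R^4$ take
\[
F_0=W(x_1,x_2)\,\p_{x_3}+x_1\p_{x_4},\qquad F_1=\p_{x_1},\qquad F_2=\p_{x_2}+x_1\p_{x_3},
\]
where
\[
W=1+(1+\phi(x_1))x_2-\tfrac12\psi(x_1)x_2^2,\qquad\phi(0)=0 .
\]
Condition \eqref{A} holds near $0$, because $\p_{x_2}W\neq0$ there. The momenta $p_3$ and $p_4$ are constant along extremals, $H_{12}=p_3$, and
\[
w=\big(\p_{x_2}W,\ -\p_{x_1}W-p_4/p_3\big).
\]
The covector $\bar z$ given by $x=0$ and $p=(0,0,1,0)$ is normal and lies in $\Sigma_0$. Along its singular orbit, $x_2=0$, $\dot x_1=1+\phi(x_1)$, $\hat w=(1,0)$ and $f=(0,-1)$. Hence
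\[
g_0(t)=\phi(x_1(t)),\qquad c_0(t)=\psi(x_1(t)).
\]
In particular, every case of Theorem~\ref{main} occurs under \eqref{A}.

Choose $\phi=-x_1^2$ and $\psi=5$. Then $n=2$, $b=-1$ and $\Lambda=5>4=\Lambda_2$. At $\bar z$ we have $dg=-5\,dx_2$, $Zg=0$ and $Z^2g=-2$. So $dg$ and $d(Zg)$ are independent on $\Sigma$. For any $C^3$-close system, the equations $g=Zg=0$ therefore define a nonempty hypersurface of $\Sigma_0$ near $\bar z$. The strict inequalities $H_0>0$, $Z^2g<0$ and $\Lambda>4$ persist on it. \qed

\medskip
We end by showing that condition \eqref{B} cannot be dropped, even for analytic systems with $n=6$.

\medskip
\noindent\textit{Example.} On $\R^5$ keep $F_1$ and $F_2$ as above, and take
\[
F_0=\big((1+\phi(x_5))x_2+315x_4^2\big)\p_{x_3}+x_2\p_{x_4}+\p_{x_5},\qquad\phi(0)=0 .
\]
Start from $x=0$, $p=(0,0,1,0,1)$. Then $x_5=t$, $p_3=1$, and $w=(1+\phi(t)+p_4,0)$. The extremal equations reduce to
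\[
\dot h_1=-u_2,\qquad\dot h_2=u_1-1-\phi(t)-p_4,\qquad\dot x_2=u_2,\qquad\dot x_4=x_2,\qquad\dot p_4=-630x_4 .
\]
The singular orbit has $x_2=x_4=p_4=0$, so $g_0=\phi$ and $c_0\equiv0$. Now put
\[
u=\big(\sqrt{1-16t^6},\,-4t^3\big),\qquad h=\frac{t^4}{u_1}\,u,\qquad x_2=-t^4,\qquad x_4=-\frac{t^5}5,\qquad p_4=21t^6,
\]
and define the analytic function $\phi$ by
\[
\phi(t)=u_1-1-p_4-\dot h_2=-t^6+O(t^{12}).
\]
All the equations hold, so this is a bang extremal for $t>0$. The singular orbit is an extremal too. Yet $b=-1$ and $\Lambda=0$, as in case (ii). The conclusion of Theorem~\ref{main} thus fails at this point, where $n=6$ and $l=\infty$.

\end{document}
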